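# A Sharp Noise Threshold for Accelerated Markov Stochastic Approximation with Sectorial Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated stochastic gradient methods pay the sum of two costs: that of solving the noiseless problem and that of averaging out the noise. Since reinforcement learning updates are rarely gradients, we ask whether this rule needs a gradient. We study $\mu$-strongly monotone, $1/L$-cocoercive operators whose Jacobians have numerical range in a sector of half-angle $\varphi\in(0,\pi/2)$. They are sampled with variance at most $\sigma^2$ along a finite ergodic Markov chain of fixed mixing time. Let $\kappa=L/\mu$ and $\alpha=\pi/(2\pi-2\varphi)$, and let the target distance $\varepsilon$ satisfy $\sigma^2/(\mu\varepsilon)^2=\kappa^\nu$. For unrestricted dimension and initial distance at most $\kappa\varepsilon$, we prove that the noiseless complexity $\kappa^{\alpha+o(1)}$ is attainable if and only if $\nu\le1-\alpha$. Because $1-\alpha<\alpha$, the sum rule fails by a polynomial factor for every such sector. The lower bound holds for all randomized algorithms, even under bounded independent noise. For affine operators the sum rule holds up to a factor $\kappa^{o(1)}$. We also give an accelerated sample bound for on-policy linear temporal difference learning, with a fixed discount factor and no reversibility assumption.

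## 1 Introduction

Stochastic approximation (SA) seeks the zero $x^*$ of an operator $F$ from noisy evaluations. If $F$ is the gradient of an $L$-smooth, $\mu$-strongly convex function, accelerated SA reaches distance $\varepsilon$ with about
$$\sqrt{L/\mu}+\frac{\sigma^2}{\mu^2\varepsilon^2}$$
samples, up to a logarithm [1, 2]. The first term is the optimal noiseless cost, and the second is the cost of estimating a mean. The same sum rule holds for general Lipschitz strongly monotone operators, with first term $L/\mu$ [3].

Doan, Nguyen, Pham and Romberg [4] studied accelerated SA with gradients sampled from a Markov chain. Their aim was to understand when acceleration can improve reinforcement learning (RL). Later work sharpened the dependence on the chain [5, 6, 7]. A second gap between their theory and their application has received less attention. They accelerate temporal difference (TD) learning, whose mean update is a gradient when the chain is reversible [8], but not in general. What holds for every chain is that, with linear features and discount $\gamma$, the numerical range of the TD matrix lies in a sector of half-angle $\arcsin\gamma$.

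Sectors interpolate between gradients ($\varphi=0$) and general monotone operators ($\varphi=\pi/2$). The sum rule holds at both ends, so one would expect it in between. We show that it fails at every intermediate angle, and we find the noise level at which the failure begins.

**Main contributions.** Fix $0<\varphi<\pi/2$ and the mixing time, and put
$$\beta=1-\frac{2\varphi}{\pi},\qquad \alpha=\frac1{1+\beta}\in\Big(\frac12,1\Big).$$
Under Assumptions 1–3 below, we prove the following.

- A power-law momentum method using $\kappa^{\alpha+o(1)}$ samples reaches squared error $\sigma^2/(\mu^2\kappa^{1-\alpha})$, from an initial error polynomially larger.
- In high dimension, no algorithm with this sample budget improves that error by a fixed power of $\kappa$. This is our main result. An algorithm running at the optimal speed for $T$ steps can, in effect, average only $T^\beta$ of its $T$ samples.
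- For affine operators the same method reaches $\sigma^2/(\mu^2\kappa^{\alpha})$. The loss therefore needs an operator that is both nonlinear and not a gradient.

Section 5 extends the affine analysis to linear TD learning, whose noise grows with the iterate. We do not determine the exact complexity above the threshold. Our hard operators are not claimed to arise from Markov decision processes.

For noiseless linear systems, the dependence of optimal rates on a spectral region is classical [9]. It has been used for games and min-max problems [10, 11], with local guarantees in the nonlinear case [10]. Global acceleration is known when $F$ is given as a gradient plus a separately accessible monotone operator [12, 13]. We query only $F$. Yarotsky [14] used power-law memory to accelerate stochastic least squares, and our update belongs to that family. Devolder, Glineur and Nesterov [15] proved a trade-off between speed and accumulation of *adversarial* errors. The noise in our lower bound is unbiased, bounded and independent. To our knowledge, the threshold proved here is new.

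## 2 Accelerated Markov stochastic approximation

We want to solve $F(x)=0$, where $F(x)=\mathbb E_\pi[G(x;\xi)]$ on $\mathbb R^d$. Inner products are linear in their first argument.

**Assumption 1.** The chain $\{\xi_k\}$ is finite and ergodic, with stationary law $\pi$. Its mixing time, at total variation distance $1/4$, is at most $\tau$, where $\tau\ge1$.

**Assumption 2.** $F$ is Lipschitz. For almost every $x$, the matrix $A=DF(x)$ satisfies, for all $w\in\mathbb C^d$,
$$|\mathrm{Im}\langle Aw,w\rangle|\le\tan\varphi\,\mathrm{Re}\langle Aw,w\rangle,\qquad \mathrm{Re}\langle Aw,w\rangle\ge\max\{\mu\|w\|^2,\|Aw\|^2/L\}.\tag{1}$$

**Assumption 3.** $\mathbb E_\pi\|G(x;\xi)-F(x)\|^2\le\sigma^2$ for all $x$.

For $\varphi=0$, Assumption 2 describes gradients of $L$-smooth, $\mu$-strongly convex functions. The matrices satisfying (1) form a convex set. Mollifying and integrating along segments therefore gives
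$$\langle F(x)-F(y),x-y\rangle\ge\max\{\mu\|x-y\|^2,\|F(x)-F(y)\|^2/L\}.\tag{2}$$
In particular, $F$ has a unique zero $x^*$. Unlike [4], we assume no smoothness of the individual maps $G(\cdot;\xi)$.

An algorithm makes one query per step of the chain. It may be randomized, may observe the states, and knows $\mu,L,\varphi,\sigma,\tau,\varepsilon$. Consider all instances, in all dimensions, with
$$L/\mu=\kappa,\qquad \sigma^2/(\mu\varepsilon)^2=\kappa^\nu,\qquad \|x_0-x^*\|\le\kappa\varepsilon .$$
Let $\mathcal N(\kappa,\nu)$ be the least number of steps in which some algorithm, on each of these instances, returns a point within $\varepsilon$ of $x^*$ with probability at least $2/3$.

**Theorem 1 (Sharp threshold).** *Fix $\varphi\in(0,\pi/2)$, $\tau\ge1$ and $\nu\in\mathbb R$. Under Assumptions 1–3, as $\kappa\to\infty$:*

1. *If $\nu\le1-\alpha$, then $\mathcal N(\kappa,\nu)=\kappa^{\alpha+o(1)}$.*
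2. *If $\nu>1-\alpha$, then $\mathcal N(\kappa,\nu)\ge\kappa^{\alpha+c}$ for some $c=c(\varphi,\nu)>0$ and all large $\kappa$.*
3. *If only affine $F$ are allowed, $\kappa^{\max\{\alpha,\nu\}+o(1)}$ steps suffice.*

For $1-\alpha<\nu\le\alpha$, the sum rule predicts $\kappa^{\alpha+o(1)}$, which part 2 rules out. The upper bounds use the following method.

> **Algorithm 1: Power-law momentum**
>
> **Initialize:** Choose $b\in(0,\beta)$ and $N\ge1$. Set $\eta=c_1/L$, $\theta=(\eta\mu)^{1/(1+b)}$ and $r=c_2\theta$, where $c_1,c_2>0$ depend only on $\varphi,b$. Define $h_j$ by $\sum_{j\ge0}h_j\zeta^j=(1+\theta-\zeta)^{-b}$.
>
> **Iterations:** For $k=0,\dots,N-1$, obtain a sample $g_k$ of $G(x_k;\cdot)$ and set
> $$x_{k+1}=x_k-\eta\sum_{j=0}^kh_jg_{k-j}.\tag{3}$$
> **Output:** $\bar x_N=\sum_{k=0}^Ne^{2rk}x_k\big/\sum_{k=0}^Ne^{2rk}$.

We handle the chain by thinning. To obtain $n$ samples, keep one state in every $\tau\lceil\log_2(10n)\rceil$. After $j\tau$ steps the chain is within $2^{-j}$ of $\pi$ from any state [16]. Hence the retained states can be coupled to agree with $n$ independent draws from $\pi$ with probability at least $9/10$. It thus suffices to analyze independent samples.

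## 3 Convergence analysis: Upper bound

In this section $c,C$ denote positive constants depending only on $\varphi$ and $b$. In the lemmas and proofs we normalize $L=1$ and $x^*=0$.

Let $\ell^2_r$ be the space of sequences on $\mathbb Z$ with $\|x\|_r^2=\sum_ke^{2rk}\|x_k\|^2<\infty$. One-sided sequences are extended by zero. For $\omega\in[-\pi,\pi]$ write
$$s=-r+i\omega,\quad\zeta=e^{-s},\quad\delta=1-\zeta,\quad D=|\omega|+\theta,\quad\hat x=\sum_kx_k\zeta^k .$$
Let $\hat F$ be the transform of $(F(x_k))_k$. Integrals in $\omega$ are over $[-\pi,\pi]$.

The first lemma replaces the objective function that we do not have.

**Lemma 1.** *For $0<r\le1$ there is a continuous function $M$ with $M(-\omega)=\overline{M(\omega)}$ and*
$$M(\omega)=e^{i\beta\pi/2}\omega+O(r+\omega^2)\qquad(0\le\omega\le\pi)$$
*such that $\int\mathrm{Re}\big(M\langle\hat x,\hat F\rangle\big)d\omega\ge0$ for every $F$ satisfying Assumption 2 and every $x\in\ell^2_r$.*

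The second lemma says how much an error at each frequency can cost.

**Lemma 2.** *For suitable $c_1,c_2$ the following holds. Let $e\in\ell^2_r$ be supported on $k\ge0$, and run (3) for all $k\ge0$ with $x_0=0$ and $g_k=F(x_k)+e_k$. Then $x\in\ell_r^2$ and*
$$\int D^{2+b}\|\hat x\|^2d\omega\le C\int D^{-b}\|\hat e\|^2d\omega.\tag{4}$$
*If $F$ is linear, this inequality holds between the integrands at almost every $\omega$.*

Both lemmas are proved in the appendix. The argument uses multipliers and integral quadratic constraints [17, 18], introduced to optimization in [19]. The multiplier comes from extending the trajectory to a half-plane, as in Douglas's formula for the Dirichlet energy.

**Theorem 2.** *Let Assumptions 2 and 3 hold, with independent samples from $\pi$. Then*
$$\mathbb E\|\bar x_N-x^*\|^2\le C\kappa^2e^{-2rN}\|x_0-x^*\|^2+C\,\frac{\sigma^2\theta^{\,b}}{\mu^2}.$$
*If $F$ is affine, $\theta^{\,b}$ can be replaced by $\theta$.*

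**Remark 1.** For linear $F$, errors stay at their own frequency. For nonlinear $F$, (4) allows fast noise to feed slow errors. Section 4 shows that no algorithm of optimal speed avoids the resulting loss.

*Proof of Theorem 2.* Let $e_k=g_k-F(x_k)$ for $k<N$. Continue the recursion with $e_k=0$ for $k\ge N$, which leaves $x_0,\dots,x_N$ unchanged. As formal power series, (3) reads
$$\delta\hat x=x_0-\eta\zeta(\delta+\theta)^{-b}(\hat F+\hat e).$$
So the shifted sequence $(0,x_0,x_1,\dots)$ is as in Lemma 2, with input transform
$$\zeta\hat e-\eta^{-1}(\delta+\theta)^bx_0.$$
The $e_k$ are martingale differences. Hence $\mathbb E\|\hat e\|^2\le\sigma^2\sum_{k<N}e^{2rk}$ at every $\omega$. Since $D\ge\theta$ and $\int D^{-b}\le C$, Parseval's identity and (4) give
$$\mathbb E\|x\|_r^2\le C\theta^{-2-b}\Big(\|x_0\|^2+\sigma^2\sum_{k<N}e^{2rk}\Big).\tag{5}$$
Now $\theta^{-2-b}=\theta^b/(\eta\mu)^2$, and Jensen's inequality proves the first claim.

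For linear $F$ we have $\|\hat x\|^2\le CD^{-2-2b}\|\hat e\|^2$ in Lemma 2. The factor $\theta^{-2-b}$ in (5) then becomes $\int D^{-2-2b}\le C\theta/\mu^2$. ∎

*Proof of the upper bounds in Theorem 1.* Take $N=\lceil C\theta^{-1}\log\kappa\rceil$, and let each $g_k$ average $\lceil C\kappa^\nu\theta^b\rceil$ retained samples. For independent samples, Theorem 2 gives mean squared error at most $\varepsilon^2/5$. With the coupling of Section 2, the failure probability is at most $1/5+1/10<1/3$.

Since $\theta\asymp\kappa^{-1/(1+b)}$, letting $b\uparrow\beta$ gives
$$\mathcal N(\kappa,\nu)\le\kappa^{\max\{\alpha,\ \nu+2\alpha-1\}+o(1)}.\tag{6}$$
For affine $F$, batches of size $\lceil C\kappa^\nu\theta\rceil$ suffice, which proves part 3. ∎

## 4 Convergence analysis: Lower bound

We build an operator with $T$ hidden directions that must be discovered nearly in order. The chain is longer than the noiseless complexity allows, so exact evaluations must leak information about distant directions. A slight nonlinearity makes these leaks weak enough for noise to conceal.

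We borrow two devices: random orthonormal embeddings [20] and unbiased random masking of undiscovered coordinates [21]. The main new ingredient is the operator $H$ below.

Fix a small $t\in(0,1/3]$, and set
$$a=\frac\varphi\pi-C_*t^2\log^2(1/t),\qquad\beta_t=1-a(2+t)>0,$$
where $C_*=C_*(\varphi)$ comes from Lemma 3. Define $\ell_n$ by $\sum_{n\ge0}\ell_nz^n=(1-z)^{a-1}$. Then $\ell_0=1$, and $\ell_n$ is decreasing and comparable to $(1+n)^{-a}$.

For $p$ in the probability simplex $\Delta\subset\mathbb R^T$ and $i\in\mathbb Z$, put
$$v_i=\sum_{j\ge i}\ell_{j-i}\,p_j,\qquad v_i'=\sum_{j<i}\ell_{i-1-j}\,p_j,\qquad V_i=v_i+tv_i'>0.$$
Define the smooth map
$$H_j(p)=-\sum_{i>j}\ell_{i-1-j}\,v_iV_i^{\,t},\qquad1\le j\le T.\tag{7}$$

**Lemma 3.** *There is $C_*(\varphi)$ such that the following holds for all sufficiently small $t>0$, all $T$ and all $p\in\Delta$. If $u\in\mathbb C^T$ and $\sum_ju_j=0$, then $\langle DH(p)u,u\rangle$ lies in the closed sector $|\arg z|\le\varphi$. Moreover, $-\Gamma\le H_j(p)\le0$, where $\Gamma=CT^{\beta_t}$.*

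The nonlinearity lowers the growth exponent $\beta_t$ at first order in $t$, but costs only $O(t^2\log^2(1/t))$ in angle. This difference in orders produces the lower bound.

In the rest of this section, constants may depend on $\varphi$ and $t$. Fix $\rho\in(0,1]$. For $y\in\mathbb R^T$, let $p(y)\in\Delta$ solve
$$\langle y+\rho p+H(p),\,p'-p\rangle\ge0\qquad\text{for all }p'\in\Delta.\tag{8}$$
By Lemma 3 this problem is strongly monotone. So $p(y)$ exists, is unique, and is $1/\rho$-Lipschitz. Condition (8) says that, for some scalar $\lambda$,
$$y_j+\rho p_j+H_j(p)\ge\lambda\ \text{ for all }j,\quad\text{with equality if }p_j>0.\tag{9}$$
Let $k(y)$ be the least $k\ge0$ such that $y_{k+1}\le\dots\le y_T$.

**Lemma 4.** *There is an integer $1\le\Lambda\le C\log(2T/\rho)$ such that, for every $y$ and every $n$ with $\Lambda\le n\le T-k(y)$,*
$$p_{k(y)+n}(y)\le C(\rho\Lambda/n)^{1/t}.$$

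Lemmas 3 and 4 are proved in the appendix.

**Theorem 3.** *Fix $\varphi\in(0,\pi/2)$ and $\nu\in\mathbb R$. For sufficiently small $t>0$, let*
$$E_t=\frac{1+\nu t/2}{1+\beta+\beta t/2+3C_*t^2\log^2(1/t)} .$$
*If $E_t>\max\{\nu,0\}$, then $\mathcal N(\kappa,\nu)\ge\kappa^{E_t-o(1)}$. This holds even with independent samples, with $\|G-F\|\le\sigma$ everywhere, and with $\|x_0-x^*\|\le18\varepsilon$.*

*Proof.* **Step 1: the operator.** Put
$$\mu=\frac1{4T(\Gamma+2)},\qquad\iota=\frac\mu{T^2},\qquad\varpi(x)=\sqrt{1+\|x\|^2}.$$
Let $U\in\mathbb R^{d\times T}$ have orthonormal columns $u_1,\dots,u_T$. Define
$$y_j(x)=\langle u_j,x\rangle-\iota(T-j)\varpi(x),\qquad F(x)=\mu x-Dy(x)^\top p(y(x)).$$
Equivalently,
$$F(x)=\Big(\mu+\frac{m(x)}{\varpi(x)}\Big)x-\sum_jp_ju_j,\qquad m(x)=\iota\sum_j(T-j)p_j\in[0,\mu].\tag{10}$$
This map is Lipschitz. We check (1).

Partition $\mathbb R^T$ according to the support $S$ of $p(y)$. Almost every $y$ is both a density point of its part and a point of differentiability of $p$. At such a point, take $w\in\mathbb C^T$ and let $u=Dp(y)w$. Differentiating (9) shows that $u$ is supported on $S$, has sum zero, and makes $w+(\rho I+DH)u$ constant on $S$. Thus
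$$\langle-Dp\,w,w\rangle=\langle u,(\rho I+DH)u\rangle .$$
By Lemma 3, this number lies in the sector and has real part at least $\rho\|u\|^2$.

Since $\|Dy-U^\top\|\le\iota T^{3/2}\le1/2$, the map $y$ is a submersion and $\|Dy\|\le2$. The chain rule therefore gives, almost everywhere,
$$DF=\mu I+m\nabla^2\varpi+Dy^\top(-Dp)Dy .$$
Each term satisfies the sector condition. The three terms satisfy $\|Aw\|^2\le L'\,\mathrm{Re}\langle Aw,w\rangle$ with $L'=\mu,\ \mu,\ 4/\rho$ respectively. These constants add, by Cauchy–Schwarz. So Assumption 2 holds with $L=5/\rho$.

**Step 2: its zero.** By (10), $x^*=Up/\mu'$ for some $\mu'\in[\mu,2\mu]$, where $p=p(y(x^*))$. Hence $\|x^*\|\le1/\mu$ and $0\le p_j/\mu'-y_j\le2$.

Compare the largest coordinate of $p$ with any other in (9). This gives
$$\max_jp_j-\min_jp_j\le2\mu(\Gamma+2)=\frac1{2T}.$$
So every $p_j$ lies in $[1/(2T),3/(2T)]$. With $x_0=0$ and $\varepsilon=1/(12\mu\sqrt T)$, we obtain
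$$\|x^*\|\le18\varepsilon,\qquad\langle u_j,x^*\rangle\ge\frac1{4T\mu}\quad\text{for all }j.\tag{11}$$

**Step 3: the noise.** Suppose $\Lambda\le T$. Let the samples be independent and take values in $\{\Lambda,\dots,T\}$, with
$$\mathbb P(\xi\ge n)=q_n:=\min\{1,(\Lambda/n)^2\}\qquad(1\le n\le T).$$
Then $\mathbb E\xi\le2\Lambda$. Write $k=k(y(x))$. Define $G(x;\xi)$ from (10) by replacing each term $p_ju_j$ with $j>k$ by
$$p_ju_j\,\mathbf 1\{\xi\ge j-k\}/q_{j-k}.$$
The scalar $m(x)$ is left unchanged. This oracle is unbiased. By Lemma 4 and $t\le1/3$, for all $x$ and $\xi$,
$$\|G-F\|^2\le C\rho^{2/t}\sum_{n>\Lambda}(\Lambda/n)^{2/t-4}\le C\Lambda\rho^{2/t}.\tag{12}$$

**Step 4: what an algorithm can learn.** Draw $U$ uniformly at random. Consider an algorithm with $N\le T/(40\Lambda)$ queries $x_1,\dots,x_N$ and output $x_{N+1}$. Let $k_n=\xi_1+\dots+\xi_n$. By Markov's inequality, $k_N\le T/2$ with probability at least $9/10$. Fix such samples, and fix the algorithm's internal randomness.

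Consider a modified game, in which the terms $p_ju_j$ with $j>k_n$ are deleted from the $n$th answer. That answer is then determined by $x_n$, $U^\top x_n$ and $u_1,\dots,u_{k_n}$. Call these data, through time $n$, the history. Put
$$\mathcal E_n=\mathrm{span}(x_1,\dots,x_n,u_1,\dots,u_{k_n}).$$
Let $z_n$ be the normalized component of $x_n$ orthogonal to $\mathcal E_{n-1}$, or zero if that component vanishes.

An orthogonal map fixing $\mathcal E_{n-1}$ pointwise, applied to $U$, leaves the history through time $n-1$ unchanged. The conditional law of $U$ is therefore invariant under such maps, and
$$\mathbb E\|U^\top z_n\|^2\le\frac T{d-2T}.$$
For large $d$, with probability at least $9/10$,
$$\sum_{n\le N+1}\|U^\top z_n\|^2\le(\iota/4)^2.\tag{13}$$

The nonzero $z_n$ are orthonormal, and $x_n$ is a linear combination of $z_1,\dots,z_n,u_1,\dots,u_{k_{n-1}}$. Under (13), the coefficient vector of the nonzero $z_i$ has norm at most $2\|x_n\|$. Consequently
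$$|\langle u_j,x_n\rangle|\le\iota\|x_n\|/2\qquad(j>k_{n-1}).\tag{14}$$
It follows that $y_{j+1}(x_n)\ge y_j(x_n)$ for $j>k_{n-1}$, that is, $k(y(x_n))\le k_{n-1}$. The true answer then has no terms with $j>k_n$, so the modified and true games coincide. No bound on the size of the queries was used.

If $\|x_{N+1}\|>2/\mu$, the error exceeds $1/\mu>\varepsilon$. Otherwise, (11) and (14) give at least $T/2$ indices $j$ with
$$\langle u_j,x^*-x_{N+1}\rangle\ge\frac1{8T\mu}.$$
The error is then at least $1/(8\sqrt2\,\mu\sqrt T)>\varepsilon$. Averaging over $U$, some fixed instance makes the algorithm fail with probability at least $0.8$.

**Step 5: parameters.** Fix $E$ with $\max\{\nu,0\}<E<E_t$. Take
$$T=\lceil\kappa^E\rceil,\qquad\rho=\Big(\frac{\kappa^\nu}{T\log^2\kappa}\Big)^{t/2}.$$
For large $\kappa$ we have $\rho\le1$ and $\Lambda=O(\log\kappa)\le T$. The definition of $a$ gives
$$\beta_t+t/2\le\beta+\beta t/2+3C_*t^2\log^2(1/t).$$
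Hence, for large $\kappa$,
$$\frac L\mu\le\frac{CT^{1+\beta_t}}\rho=\kappa^{E(1+\beta_t+t/2)-\nu t/2+o(1)}\le\kappa .$$
By (12), the noise level satisfies $\sigma^2/(\mu\varepsilon)^2\le C\Lambda T\rho^{2/t}\le\kappa^\nu$. Enlarging $L$ and $\sigma$ to obtain equalities preserves the assumptions. So $\mathcal N(\kappa,\nu)\ge T/(40\Lambda)=\kappa^{E-o(1)}$. Let $E\uparrow E_t$. ∎

*Proof of the lower bounds in Theorem 1.* Since $\alpha\beta=1-\alpha$,
$$E_t=\alpha\Big(1+\frac t2\big(\nu-(1-\alpha)\big)+O\big(t^2\log^2(1/t)\big)\Big).$$
If $\nu\le1-\alpha$, let $t\downarrow0$ in Theorem 3. If $1-\alpha<\nu\le\alpha$, a small fixed $t$ gives $E_t>\alpha\ge\nu$. Larger $\nu$ follow because $\mathcal N$ is nondecreasing in $\nu$. ∎

**Remark 2.** The exponent $\alpha$ is also optimal with no noise. Take $t=\rho=0$ and $a=\varphi/\pi$. Then $H$ is linear. Identity (18) below shows that it satisfies the sector condition, and that $\mathrm{Re}\langle Hu,u\rangle\ge\frac14\cos\varphi\,\|u\|^2$ on zero-sum vectors. Inequality (19) forces $p_j=0$ for $j>k(y)+1$. Steps 1, 2 and 4 then apply with $L=O(1)$, $G=F$ and $k_n=n$. They give a lower bound of order $T\asymp\kappa^\alpha$.

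## 5 Accelerated temporal difference learning

Consider a fixed policy whose state chain is finite and ergodic. Let $\gamma\in(0,1)$ be the discount factor, $R$ the reward, and $\Phi(s)\in\mathbb R^d$ the features, with $\Sigma=\mathbb E_\pi[\Phi\Phi^\top]\succ0$. The TD(0) direction is
$$G(x;s,s')=\Phi(s)\big(\langle\Phi(s)-\gamma\Phi(s'),x\rangle-R(s,s')\big).$$
Its stationary mean is $A(x-x^*)$, where $A=\Sigma^{1/2}(I-\gamma Z)\Sigma^{1/2}$ and $\|Z\|\le1$ by Cauchy–Schwarz (cf. [22]). Thus (1) holds with $\sin\varphi=\gamma$, $\mu=(1-\gamma)\lambda_{\min}(\Sigma)$ and $L=2\lambda_{\max}(\Sigma)$.

The noise grows with $x$, so Assumption 3 fails and a separate argument is needed. Let $\sigma_*^2$ be the stationary mean square of the TD error at $x^*$, and put
$$\kappa_1=\frac{\max_s\|\Phi(s)\|^2}{\lambda_{\min}(\Sigma)},\qquad\kappa_2=\max_s\Phi(s)^\top\Sigma^{-1}\Phi(s)\le\kappa_1 .$$

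**Theorem 4.** *Fix $0<b<\frac2\pi\arccos\gamma$, and let $N_0=(\kappa_1\kappa_2^{\,b})^{1/(1+b)}$. Run (3), with the parameters given in the proof, on $3N$ independent stationary transitions. Let*
$$\tilde x=\sum_ka_kx_k,\qquad a_k=(N-|k-2N|)_+/N^2.$$
*There are $c,C>0$, depending only on $\gamma$ and $b$, such that for $N\ge CN_0$,*
$$\mathbb E\|\tilde x-x^*\|_\Sigma^2\le C\kappa_1^6e^{-cN/N_0}\|x_0-x^*\|_\Sigma^2+\frac{C\kappa_2\sigma_*^2}N .$$

**Remark 3.** By thinning, one trajectory of length $O(\tau N\log N)$ reproduces this run with probability at least $9/10$. Plain TD(0), with a step size of order $1/\max_s\|\Phi(s)\|^2$, forgets its initial condition on the time scale $\kappa_1$. Theorem 4 shortens this scale by the factor $(\kappa_1/\kappa_2)^{b/(1+b)}$ without reversibility. As $\gamma\to0$ and $b\to1$, $N_0$ approaches the least squares scale $\sqrt{\kappa_1\kappa_2}$ of [23]. Li, Lan and Pananjady [24] treat the complementary question of the optimal dependence on $1-\gamma$ for well-conditioned features. We do not claim that $N_0$ is optimal among all policy evaluation methods.

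*Proof.* Choose $\gamma'\in(\gamma,1)$ with $b<\frac2\pi\arccos\gamma'$. Use Algorithm 1 with
$$\varphi=\arcsin\gamma',\qquad\mu=(1-\gamma')\lambda_{\min}(\Sigma),\qquad L=C_1\kappa_2^{\,b}\max_s\|\Phi(s)\|^2,$$
where $C_1\ge2$ is chosen below. Then $r\asymp1/N_0$. Write $\alpha'=1/(1+b)$ and $K=\eta\zeta\delta^{-1}(\delta+\theta)^{-b}$.

Let $\lambda$ be an eigenvalue of $\Sigma$, and let $|w|\le\gamma'$. Multiplication by $\lambda(1-w)$ on $\mathbb C=\mathbb R^2$ satisfies (1). By (5), its noiseless trajectories lie in $\ell_r^2$. So $\delta+\lambda(1-w)\delta K$ has no zero in $|\zeta|<e^r$.

As $w$ is arbitrary, $\Theta_\lambda=\lambda\delta K/(\delta+\lambda\delta K)$ is analytic there and satisfies $|\Theta_\lambda|\le1/\gamma'$. On the circle $|\zeta|=e^{r/2}$ we also have
$$|\Theta_\lambda|=\lambda|K||1-\Theta_\lambda|\le C(\lambda/L)|\omega|^{-1-b}.$$
Combining the two bounds gives $\int|\Theta_\lambda|^2d\omega\le C(\lambda/L)^{\alpha'}$.

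Put $u_k=\Sigma^{1/2}(x_k-x^*)$ and $n_k=\Sigma^{-1/2}(g_k-F(x_k))$. Write $u=u^\circ+u'$, where $u^\circ$ is the noiseless trajectory. Let $\Theta$ act as $\Theta_\lambda$ on each eigenspace of $\Sigma$. Then (3) gives
$$\hat u'=Y(\zeta)\hat n,\qquad Y=-(I-\gamma\Theta Z)^{-1}\Theta .$$
The inverse has norm at most $(1-\gamma/\gamma')^{-1}$.

The TD error at step $k$ has mean square at most $2\sigma_*^2+8\mathbb E\|u_k\|^2$. By Hölder's inequality,
$$L^{-\alpha'}\Phi^\top\Sigma^{\alpha'-1}\Phi\le L^{-\alpha'}\|\Phi\|^{2\alpha'}\kappa_2^{1-\alpha'}\le C_1^{-\alpha'}.$$
Let $S_m=\sum_{k\le m}e^{rk}\mathbb E\|u_k\|^2$ and $S^\circ=\sum_ke^{rk}\|u^\circ_k\|^2$. Truncate the noise at time $m$. Parseval's identity and martingale orthogonality in each eigendirection give
$$S_m\le2S^\circ+CC_1^{-\alpha'}\Big(S_m+\sigma_*^2\sum_{k\le m}e^{rk}\Big),$$
with $C$ independent of $C_1$. For large $C_1$, this yields $S_m\le4S^\circ+\sigma_*^2\sum_{k\le m}e^{rk}$. Summing over windows of length about $1/r\le N$, we get
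$$\sum_{j\le k\le3N}\mathbb E\|n_k\|^2\le C\kappa_2\big(e^{-rj}S^\circ+\sigma_*^2N\big)\qquad(0\le j\le3N).\tag{15}$$

Write $Y=\sum_iY_i\zeta^i$. Then $\sum_ka_ku'_k=\sum_jW_jn_j$, where $W_j=\sum_ka_kY_{k-j}$. On the unit circle, $|\hat a|$ is a multiple of the Fejér kernel and has mean $1/N$. So $\|W_j\|\le C/N$. Cauchy's estimate gives $\|Y_i\|\le Ce^{-ri/2}$, so also $\|W_j\|\le Ce^{-rN/4}$ for $j\le N/2$.

Orthogonality and (15) now bound $\mathbb E\|\sum_jW_jn_j\|^2$ by $C\kappa_2(\sigma_*^2/N+e^{-rN/2}S^\circ)$. The noiseless part contributes at most $e^{-rN}S^\circ$. Finally, (5) and $L/\mu\le C\kappa_1^2$ give $S^\circ\le C\kappa_1^5\|x_0-x^*\|_\Sigma^2$. ∎

## 6 Conclusion

For the sectorial operators studied here, acceleration is possible without a gradient, but in general it has a statistical price. At the optimal sample budget $\kappa^{\alpha+o(1)}$, the attainable squared error is $\sigma^2/(\mu^2\kappa^{1-\alpha})$, up to a factor $\kappa^{o(1)}$. Affine operators avoid this price, and linear TD learning can be accelerated while keeping a $1/N$ statistical term.

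Three questions remain open. The first is the exact exponent for $1-\alpha<\nu<1$, where Theorem 3 and (6) leave a gap. The second is the optimal dependence on a growing mixing time. The third is whether the loss occurs for nonlinear updates that arise in RL.

## References

[1] G. Lan. An optimal method for stochastic composite optimization. *Math. Program.*, 2012.

[2] S. Ghadimi and G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II. *SIAM J. Optim.*, 2013.

[3] G. Kotsalis, G. Lan and T. Li. Simple and optimal methods for stochastic variational inequalities, I. *SIAM J. Optim.*, 2022.

[4] T. T. Doan, L. M. Nguyen, N. H. Pham and J. Romberg. Convergence rates of accelerated Markov gradient descent with applications in reinforcement learning. arXiv:2002.02873.

[5] R. Dorfman and K. Y. Levy. Adapting to mixing time in stochastic optimization with Markovian data. *ICML*, 2022.

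[6] M. Even. Stochastic gradient descent under Markovian sampling schemes. *ICML*, 2023.

[7] A. Beznosikov et al. First order methods with Markovian noise: from acceleration to variational inequalities. *NeurIPS*, 2023.

[8] Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. Preprint, 2018.

[9] M. Eiermann, W. Niethammer and R. S. Varga. A study of semiiterative methods for nonsymmetric systems of linear equations. *Numer. Math.*, 1985.

[10] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien and G. Gidel. Accelerating smooth games by manipulating spectral shapes. *AISTATS*, 2020.

[11] H. Shugart and J. M. Altschuler. Min-max optimization is strictly easier than variational inequalities. arXiv:2511.03052.

[12] Y. Chen, G. Lan and Y. Ouyang. Accelerated schemes for a class of variational inequalities. *Math. Program.*, 2017.

[13] J. Lee, E. K. Ryu and C. Yun. Nesterov acceleration with operator decomposition. arXiv:2604.11105.

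[14] D. Yarotsky. Corner gradient descent. arXiv:2504.12519.

[15] O. Devolder, F. Glineur and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*, 2014.

[16] D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*, 2nd ed. AMS, 2017.

[17] G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 1968.

[18] A. Megretski and A. Rantzer. System analysis via integral quadratic constraints. *IEEE Trans. Automat. Control*, 1997.

[19] L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.

[20] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[21] Y. Arjevani et al. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

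[22] J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control*, 1997.

[23] P. Jain, S. M. Kakade, R. Kidambi, P. Netrapalli and A. Sidford. Accelerating stochastic gradient descent for least squares regression. *COLT*, 2018.

[24] T. Li, G. Lan and A. Pananjady. Accelerated and instance-optimal policy evaluation with linear function approximation. arXiv:2112.13109.

[25] R. Hunt, B. Muckenhoupt and R. Wheeden. Weighted norm inequalities for the conjugate function and Hilbert transform. *Trans. Amer. Math. Soc.*, 1973.

[26] R. R. Coifman, R. Rochberg and G. Weiss. Factorization theorems for Hardy spaces in several variables. *Ann. of Math.*, 1976.

## A Appendix

### A.1 Proof of Lemma 1

We may assume $F$ is smooth. Indeed, mollifying $F$ and subtracting the value at $0$ preserves (1), and the conclusion passes to the limit by dominated convergence.

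Put $p=\sin\varphi$ and $q=\cos\varphi$. Applying (1) to $u+iv$, with $u,v$ real, gives
$$\langle Au,pu+qv\rangle+\langle Av,pv-qu\rangle\ge0.\tag{16}$$
For $\omega\in\mathbb R$ and $s=-r+i\omega$, let
$$k(\omega)=\frac{rq+\sqrt{r^2+p^2\omega^2}}p>0.$$
Take a smooth, compactly supported, conjugate-symmetric function $\tilde X$, and define
$$X(t,y)=\int_{\mathbb R}e^{st-k(\omega)y}\tilde X(\omega)\,d\omega,\qquad t\in\mathbb R,\ y\ge0.$$
Since $pk^2-2rqk-p|s|^2=0$, the field
$$e^{2rt}\big(pX_t+qX_y,\ pX_y-qX_t\big)$$
is divergence free. By (16), its pairing with the $(t,y)$-gradient of $F(X)$ is nonnegative.

The function $e^{rt}X$ and its derivatives decay rapidly, and $\|F(X)\|\le\|X\|$. Integration by parts over the half-plane therefore gives
$$\int e^{2rt}\langle F(X),qX_t-pX_y\rangle\big|_{y=0}\,dt\ge0 .$$
On the boundary, $qX_t-pX_y=M_0X$, where $M_0$ is the multiplier
$$M_0(\omega)=qs+pk=\sqrt{r^2+p^2\omega^2}+iq\omega .$$
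Note that $\mathrm{Re}\,M_0\ge0$ and $|M_0|=|s|$.

Let $x=X+M_0X$ on the boundary. By monotonicity, $\langle F(x),M_0X\rangle\ge\langle F(X),M_0X\rangle$. So, with $M_1=M_0/(1+M_0)$,
$$\int e^{2rt}\langle F(x),M_1x\rangle\,dt\ge0 .$$
Such functions $x$ are dense in $L^2(e^{2rt}dt)$. As $|M_1|\le1$ and $F$ is Lipschitz, the inequality extends to that whole space.

Apply it to the function equal to $x_k$ on $[k,k+1)$. Its Laplace transform is $(\delta/s)\hat x$, and that of its image under $F$ is $(\delta/s)\hat F$. Parseval's identity gives the required inequality with
$$M(\omega)=|\delta|^2\sum_{n\in\mathbb Z}\frac{M_1(\omega+2\pi n)}{r^2+(\omega+2\pi n)^2}.$$
The term $n=0$ is $M_0+O(|s|^2)$, and the others sum to $O(|s|^2)$. Finally, $M_0=(p+iq)\omega+O(r)$ for $\omega\ge0$, and $p+iq=e^{i\beta\pi/2}$. ∎

### A.2 Proof of Lemma 2

Let
$$K=\eta\zeta\delta^{-1}(\delta+\theta)^{-b},\qquad P=M+|\delta|^2+\theta/3.$$
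We take $c_1\le1$ and $c_2\le1/4$. Then $\mathrm{Re}\,\delta\ge-2r\ge-\theta/2$, so $|\delta+\theta|\ge\max\{|\delta|,\theta/2\}$. Also $|P|\le C_0D$ for an absolute constant $C_0$.

**Step 1: a scalar inequality.** We claim that
$$\mathrm{Re}(PK)+\tfrac12|\delta|^2+\tfrac13\theta\mu|K|^2\ge cD^{2+b}|K|^2.\tag{17}$$
We have $1/|K|\ge c|\omega|D^b$ and $\theta\mu\ge\theta^{2+b}$. It therefore suffices to show
$$\mathrm{Re}(PK)+\tfrac12|\delta|^2+\tfrac16\theta\mu|K|^2\ge cD|K|.$$
By symmetry, take $\omega\ge0$. There are three ranges.

*Low frequencies: $\omega\le c_3\theta$.* Since $\eta\mu=\theta^{1+b}$, we have $\mu|K|\ge c/(c_2+c_3)$. Fix $c_3$ small, and require $c_2\le c_3$. The third term is then at least $2C_0D|K|$, which suffices.

*Middle frequencies: $c_3\theta\le\omega\le\omega_0$.* Here
$$P=(e^{i\beta\pi/2}\omega+\theta/3)\big(1+O(r/\omega+\omega)\big),\qquad K=\frac{\eta\,\big(1+O(r/\omega+\omega)\big)}{i\omega\,(i\omega+\theta)^b}.$$
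The law of sines and $2x/\pi\le\sin x\le x$ on $[0,\pi/2]$ give
$$\arg(e^{i\beta\pi/2}\omega+\theta/3)\ge\frac{\beta\pi}2\,\frac{\omega}{\omega+\pi\theta/6},\qquad\arg(i\omega+\theta)\le\frac\pi2\,\frac\omega{\omega+2\theta/\pi}.$$
As $\pi/6<2/\pi$, the leading term of $PK$ has argument between
$$-\frac\pi2+\frac{(\beta-b)\pi}2\,\frac{c_3}{1+c_3}\quad\text{and}\quad0.$$
Choose $\omega_0$ and $c_2$ small. Then $\mathrm{Re}(PK)\ge cD|K|$.

*High frequencies: $\omega\ge\omega_0$.* Here $|\delta|\ge c\omega_0$ and $|K|\le C\eta\omega_0^{-2}$. Choosing $c_1$ last, and small, gives $\frac12|\delta|^2\ge2C_0D|K|$. This proves (17).

**Step 2: the estimate, assuming $x\in\ell^2_r$.** Put
$$Q=\mathrm{Re}\big(P\langle\hat x,\hat F\rangle\big)-|\delta|^2\|\hat F\|^2-\tfrac13\theta\mu\|\hat x\|^2 .$$
Apply (2) to the pairs $(x_k,x_{k-1})$ and $(x_k,0)$, and sum with weights $e^{2rk}$. Together with Lemma 1, this gives $\int Q\ge0$.

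The recursion says $\hat x=-K\hat g$, where $\hat g=\hat F+\hat e$. Using $\|\hat F\|^2\ge\frac12\|\hat g\|^2-\|\hat e\|^2$ and (17),
$$Q\le-cD^{2+b}\|\hat x\|^2+C_0D\|\hat x\|\|\hat e\|+|\delta|^2\|\hat e\|^2\le-\tfrac c2D^{2+b}\|\hat x\|^2+CD^{-b}\|\hat e\|^2 .$$
Integration gives (4).

If $F(x)=Ax$, apply Lemma 1 to sequences whose transforms concentrate near $\pm\omega$. This shows $\mathrm{Re}(M(\omega)\langle w,Aw\rangle)\ge0$ for every $w\in\mathbb C^d$. With (1), it follows that $Q\ge0$ pointwise, which proves the last claim of the lemma.

**Step 3: $x\in\ell_r^2$.** We use the homotopy argument of [18]. For $\lambda\in[0,1]$, the operator $F_\lambda(x)=(1-\lambda)\mu x+\lambda F(x)$ satisfies (1).

For $\lambda=0$, it is enough to show that $\delta+\theta^{1+b}\zeta(\delta+\theta)^{-b}$ has no zero in $|\zeta|\le e^r$. A zero would satisfy $|\delta|\le2\theta$. Then $\zeta=1+O(\theta)$, $|\delta+\theta|\le3\theta$, and $|\arg(\delta+\theta)^{-b}|\le b\pi/2$. For small $c_1$, the second term has real part at least $c\theta$, with $c$ depending only on $b$. For small $c_2$ this exceeds $2r\ge-\mathrm{Re}\,\delta$, a contradiction.

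Suppose the claim holds for $F_\lambda$ and all inputs. Step 2 gives $\|x\|_r\le B\|e\|_r$, with $B$ independent of $\lambda$. By causality, the same bound holds with both norms truncated at any time $n$.

A trajectory for $F_{\lambda'}$ is a trajectory for $F_\lambda$ with the extra input $(\lambda'-\lambda)(F(x_k)-\mu x_k)$. If $|\lambda'-\lambda|\le1/(4B)$, its truncated norms are therefore at most $2B\|e\|_r$ for every $n$. So the claim holds for $F_{\lambda'}$. Finitely many such steps reach $\lambda=1$. ∎

### A.3 Proof of Lemma 3

Treat $a\in[\varphi/(2\pi),\varphi/\pi]$ as a free parameter. Constants in this proof depend only on $\varphi$. Put $\epsilon=t\log(1/t)$. We show that $\langle DHu,u\rangle$ lies in the sector of half-angle $\pi a+C\epsilon^2$. Taking $C_*\ge C/\pi$ then gives the first claim.

**Step 1: reduction to a weighted convolution.** For a zero-sum vector $u$, define
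$$f_i=\sum_{j\ge i}\ell_{j-i}u_j,\qquad f'_i=-\sum_{j<i}\ell_{i-1-j}u_j,\qquad B_i=V_i\Big(1+\frac{tv_i}{V_i}\Big)^{1/t}.$$
Then $V_i\le B_i\le3V_i$. Differentiating (7) gives
$$\langle DHu,u\rangle=\sum_{i\in\mathbb Z}B_i^{\,t}f_i\overline{f'_i}-t^2\sum_{i\in\mathbb Z}V_i^{\,t}\,\frac{v_i}{V_i}\,|f_i'|^2.\tag{18}$$

The sequence $S_i=\sum_{j\ge i}u_j$ is finitely supported. Let $z$ denote the shift $(zS)_i=S_{i+1}$. Then $f=(1-z)^aS$ and $f'=(1-z^{-1})^aS$. Hence $f'=\mathcal Mf$, where $\mathcal M$ is the unitary convolution with symbol $e^{ia(\pi-\omega)}$ for $0<\omega<2\pi$. Its entries are
$$\mathcal M_{i,i+n}=\frac{\sin\pi a}{\pi(n+a)}.$$
Its numerical range lies in $\mathcal K=\mathrm{conv}\{e^{i\vartheta}:|\vartheta|\le\pi a\}$.

**Step 2: a weighted bound.** We use the discrete Hunt–Muckenhoupt–Wheeden theorem [25]. Let $w$ be a positive weight on $\mathbb Z$ with $\mathrm{avg}_I(w)\,\mathrm{avg}_I(w^{-1})\le A$ on every finite interval $I$. Then the convolution with kernel $1/n$ ($n\ne0$) is bounded on $\ell^2(w)$, with a bound depending only on $A$.

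Let $V_i^0=\sum_jp_j(1+|i-j|)^{-a}$. On any interval, the average of each summand is at most $C$ times its minimum. The same is therefore true of $V^0$. By Jensen's inequality, the theorem applies uniformly to the weights $(V^0)^x$ with $|x|\le1$.

The kernel of $\mathcal M$ differs from a multiple of $1/n$ by $O((1+n^2)^{-1})$. This remainder is bounded on the same spaces by Young's inequality, because $V^0_i/V^0_j\le(1+|i-j|)^a$.

Now $ctV^0\le B\le CV^0$. Put $s_0=1/\log(1/t)$. For real $|x|\le s_0$, the weight $B^x$ is within a constant factor of $(V^0)^x$. Consequently, for complex $s$,
$$\mathcal M_s=B^{s/2}\mathcal MB^{-s/2}\quad\text{satisfies}\quad\|\mathcal M_s\|_{\ell^2\to\ell^2}\le C\qquad(|s|\le s_0).$$
Conjugation by complex powers of a weight is a device from [26].

With $h=B^{t/2}f$, the right side of (18) equals $\langle h,\mathcal M_th\rangle+O(t^2\|h\|^2)$. It remains to locate the numerical range of $\mathcal M_t$.

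**Step 3: the angle changes only at second order.** By density, take $h$ finitely supported with $\|h\|=1$. The function $\psi(s)=\langle\mathcal M_sh,h\rangle$ is analytic and bounded by $C$ on $|s|\le s_0$. By Cauchy's estimates, for $|s|=O(t)$,
$$\psi(s)=\psi(0)+s\psi'(0)+O(\epsilon^2),\qquad t|\psi'(0)|=O(\epsilon).$$
For imaginary $s$, the operator $\mathcal M_s$ is unitarily equivalent to $\mathcal M$. So $\psi(s)\in\mathcal K$ for such $s$.

Let $\mathcal L(w)=-\mathrm{Im}(e^{-i\pi a}w)$, the signed distance to the line through the upper edge of the sector of half-angle $\pi a$. With $C_0=1/\cos\varphi$,
$$|w-e^{i\pi a}|\le C_0\,\mathcal L(w)\qquad(w\in\mathcal K).$$
For $w=e^{i\vartheta}$, this holds because the ratio $|w-e^{i\pi a}|/\mathcal L(w)$ is $1/\cos((\pi a-\vartheta)/2)$. It extends to $\mathcal K$ by convexity.

Apply this inequality to $\psi_\pm=\psi(\pm iC_0t)$:
$$\begin{aligned}2C_0t|\psi'(0)|&\le|\psi_+-\psi_-|+O(\epsilon^2)\\&\le C_0\big(\mathcal L(\psi_+)+\mathcal L(\psi_-)\big)+O(\epsilon^2)=2C_0\,\mathcal L(\psi(0))+O(\epsilon^2).\end{aligned}$$
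It follows that
$$\mathcal L(\psi(t))\ge\mathcal L(\psi(0))-t|\psi'(0)|-O(\epsilon^2)\ge-O(\epsilon^2).$$
The lower edge is symmetric. Also $\mathrm{Re}\,\psi(t)\ge\cos\varphi-O(\epsilon)$. For small $t$ we conclude that $|\arg\psi(t)|\le\pi a+O(\epsilon^2)$. The $O(t^2)$ term in (18) is absorbed in this error.

**Step 4: the size of $H$.** Clearly $H_j\le0$, and $v_i=0$ for $i>T$. By Jensen's inequality,
$$v_iV_i^{\,t}\le C(V^0_i)^{1+t}\le C\sum_lp_l(1+|i-l|)^{-a(1+t)}.$$
Hölder's inequality, with exponents $2+t$ and $(2+t)/(1+t)$, now gives
$$|H_j|\le C\sum_{n=0}^T(1+n)^{-a(2+t)}\le CT^{\beta_t}.\qquad∎$$

### A.4 Proof of Lemma 4

Write $k=k(y)$, and let $J$ be the last index in the support of $p$. Then $H_j=0$ for $j\ge J$. If $J>k$, (9) gives $\lambda=y_J+\rho p_J\ge y_j$ for $k<j\le J$. In all cases, therefore,
$$\rho p_j\ge-H_j(p)\ge\sum_{i>j}\ell_{i-1-j}\,v_i^{1+t}\qquad(j>k).\tag{19}$$

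Take three consecutive blocks $I,I',I''\subset(k,T]$, each of length $w$. Let $m$ be the mass that $p$ gives to $I''$. For $i\in I'$ we have $v_i\ge\ell_{2w}m$. Summing (19) over $j\in I$ gives
$$\sum_{j\in I}p_j\ge\frac{w^2\ell_{2w}^{2+t}m^{1+t}}\rho\ge\frac{c_0w\,m^{1+t}}\rho ,$$
where the last step uses $a(2+t)\le1$.

Put $m_w=(2\rho/(c_0w))^{1/t}$. If $m\ge m_w$, the mass at least doubles on moving two blocks to the left. Choose an integer $1\le j_0\le C\log(2T/\rho)$ with $2^{j_0}m_T>1$, and let $\Lambda=2j_0+1$.

Given $n\ge\Lambda$, take $w=\lfloor n/\Lambda\rfloor$. The interval $(k,k+n]$ contains $\Lambda$ consecutive blocks of length $w$, the last of which ends at $k+n$. If that last block had mass at least $m_w$, then $j_0$ doublings would produce mass greater than one. Hence
$$p_{k+n}<m_w\le\Big(\frac{4\rho\Lambda}{c_0n}\Big)^{1/t}.\qquad∎$$
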